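# Economies of Scope of Every Order

Claude

*Autonomous unpublished manuscript*

**The Value of Data at Any Sample Size**

**Abstract**

Colla Rizzi (2025) shows that a large-sample approximation to the value of data for prediction is supermodular in the training covariates. We prove that, in the same model, the exact value is *totally monotone*: its differences of every order are strictly positive. This holds for every sample size, every number of covariates and every profile of covariate variances, including overparametrized models. Supermodularity is the case of order two. The proof writes the contribution of each group of covariates as an explicit integral of nonnegative terms.

The higher orders have economic content of their own. Combining the covariates of different owners always creates value. Yet when a data pool shares its revenue by the Shapley value, any proper subgroup of owners loses by merging beforehand, and every outsider gains.

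**JEL Classification:** C11, C71, D83, L12.

**Keywords:** Value of data, Economies of scope, Total monotonicity, Ridge regression, Data pools.

## 1 Introduction

Whether datasets are worth more together than apart is a central question in merger review and in the design of data-sharing rules. Colla Rizzi (2025), henceforth CR, offers a statistical reason why they should be. Each covariate that a firm records removes some noise from its training sample, and so helps it estimate the effects of all the others.

CR makes this precise in two steps. Proposition 2 of that paper approximates the value of $n$ observations on $t$ covariates, with an error $O(\sqrt{t/n})$. Proposition 3, the main result on economies of scope, drops the error and shows that the leading term is supermodular in the training covariates. For given prediction covariates, however, the second differences in question are of order $n^{-2}$, far below the error bound. The argument therefore does not sign them for the value itself. It also leaves out firms that have many covariates and few observations.

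We keep CR's model and predictor, and study the value without the large-sample approximation. There are three findings.

Firstly, *training covariates are complements of every order, at every sample size* (Theorem 1). A covariate is worth more when a second is present, this synergy is larger when a third is present, and so on indefinitely. More precisely, every finite group of covariates earns a strictly positive dividend that is collected only if the whole group is in the training set. The value of a dataset is the sum of these dividends.

Secondly, *the approximation is not a safe guide to such questions* (Proposition 2). Even as $n\to\infty$, it understates the synergy between two training covariates by a factor that can be arbitrarily large. In small samples, it can give the wrong sign to the interaction between covariates and observations.

Finally, *complementarity of higher order determines who gains from consolidation* (Corollary 3). Owners who merge before joining a larger pool weaken their own bargaining position. Supermodularity alone does not imply this.

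As in CR, the firm predicts with the ridge rule obtained from a Gaussian working likelihood. We evaluate that rule under the true data-generating process. Appendix B bounds the gain from an unrestricted Bayesian rule, for which we do not prove total monotonicity.

**Related Literature.** The closest work is CR. Montiel Olea et al. (2022) and Dasaratha, Ortner, and Zhu (2026) study competition among statistical models. The latter paper mostly assumes decreasing returns to averaging separately trained models, whereas we combine covariates before training. Carballa-Smichowski et al. (2025) document economies of scope in health data.

The risk of ridge regression has much finer approximations than the one in CR. They include the learning curves of Sollich and Halees (2002), the proportional limits of Dobriban and Wager (2018) and Hastie et al. (2022), and the non-asymptotic equivalents of Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024). These concern the level of the risk, and cannot sign differences smaller than their errors. To our knowledge, even supermodularity of the exact value has not been proved before.

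On the technical side, Recher, Kieburg, and Guhr (2010) and Recher et al. (2012) express the eigenvalue density of a real correlated Wishart matrix as an exact twofold integral. The existence of exact formulas is therefore known. We borrow their starting point, a Gaussian integral for a ratio of determinants, and the first two steps in the proof of Lemma 4 are an elementary counterpart of their supersymmetric calculation. Our contribution is a representation in which observing a covariate dominates omitting it term by term.

Dividends are due to Harsanyi (1963). They are nonnegative for the variance explained by independent inputs, as a consequence of the ANOVA decomposition (Owen 2014). That argument does not apply here, because the firm always sees the training targets, and the training covariates are dependent given those targets. Segal (2003) shows that third differences govern the profitability of mergers under random-order bargaining. We supply their sign for data.

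## 2 Model Setup

### 2.1 Data-Generating Process

Individual $i$ has target variable
$$y^i=\sum_{k\in\mathbb N}\beta_kx^i_k,\qquad x_k^i\sim\mathcal N(0,s_k),\qquad \beta_k\sim\mathcal N(0,1).$$
All covariates and parameters are mutually independent. The *signals* $s_k>0$ sum to one, so $\operatorname{Var}[y^i]=1$. For a finite set $\mathcal T\subset\mathbb N$, write
$$S(\mathcal T)=\sum_{k\in\mathcal T}s_k,\qquad \sigma^2_{\mathcal T}=1-S(\mathcal T)>0 .$$

### 2.2 Training and Prediction Datasets

For $n\ge1$ individuals, the firm observes the targets $\boldsymbol y\in\mathbb R^n$ and a finite set $\mathcal T$ of *training covariates*. Let $t=|\mathcal T|$. The $n\times t$ design matrix $\boldsymbol X$ has columns $\sqrt{s_j}\,\boldsymbol z_j$, where the $\boldsymbol z_j\sim\mathcal N(0,\boldsymbol I_n)$ are independent. Put
$$\boldsymbol G=\boldsymbol X\boldsymbol X'=\sum_{j\in\mathcal T}s_j\boldsymbol z_j\boldsymbol z_j',\qquad \boldsymbol K=\boldsymbol G+\sigma^2_{\mathcal T}\boldsymbol I_n .$$
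For a new individual $0$, the firm observes a finite set $\mathcal P$ of *prediction covariates*. We impose no relation between $n$ and $t$, and so dispense with CR's Assumption 2.

### 2.3 Firm's Problem

The firm predicts $y^0$ under squared loss. Following CR's Assumption 1, it treats the contribution of the omitted covariates as independent $\mathcal N(0,\sigma^2_{\mathcal T})$ noise. Its prediction is then (CR, Lemma 1 and Proposition 1)
$$\hat y=\sum_{k\in\mathcal P\cap\mathcal T}x_k^0\hat\beta_k,\qquad \hat{\boldsymbol\beta}=(\boldsymbol X'\boldsymbol X+\sigma^2_{\mathcal T}\boldsymbol I_t)^{-1}\boldsymbol X'\boldsymbol y=\boldsymbol X'\boldsymbol K^{-1}\boldsymbol y. \tag{1}$$

**Definition 1.** The *value of a dataset* is $V(n,\mathcal T,\mathcal P)=1-\mathbb E[(y^0-\hat y)^2]$. When the same covariates serve both purposes, we write $v(n,\mathcal T)=V(n,\mathcal T,\mathcal T)$.

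## 3 Inference

All proofs are in Appendix A.

### 3.1 The Optimal Predictor

Define the weight of covariate $k$ by
$$w_k(n,\mathcal T)=s_k\,\mathbb E[\boldsymbol z_k'\boldsymbol K^{-1}\boldsymbol z_k]\quad\text{for }k\in\mathcal T,$$
and $w_k(n,\mathcal T)=0$ otherwise. The next lemma is standard. It shows that the working likelihood only serves to select the predictor.

**Lemma 1 (Value and Weights).** *Under both the true process and the working likelihood, (1) is the best predictor that is affine in $\boldsymbol y$ with coefficients depending on the observed covariates, and*
$$V(n,\mathcal T,\mathcal P)=\sum_{k\in\mathcal P}s_kw_k(n,\mathcal T).$$

CR's approximation replaces $w_k$, for $k\in\mathcal T$, by
$$\tilde w_k(n,\mathcal T)=\frac{s_k}{s_k+\sigma^2_{\mathcal T}/n}.$$

### 3.2 The Value of a Dataset

We express $w_k$ through a generating function. Let $\xi$ be a power-series variable, let $\zeta=1-\xi$, and let $\eta\in[0,1]$. For $a>0$, define
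$$Q(a)=(\zeta+a)^2-\eta a^2,\qquad f(a)=\frac{\zeta+a\xi}{Q(a)^{1/2}},\qquad h(a)=\frac{a^2}{Q(a)^{3/2}},$$
$$\varphi(a)=\frac{a}{Q(a)^{3/2}}+\frac{3\eta a^3}{2Q(a)^{5/2}},\qquad \psi(a)=\frac{\eta\,a\,f(a)}{2Q(a)} .$$
For $u>0$ and a finite set $\mathcal A$, put
$$F_{\mathcal A}=\prod_{j\in\mathcal A}f(us_j),\qquad H_{\mathcal A}=\sum_{j\in\mathcal A}h(us_j)\,F_{\mathcal A\setminus\{j\}},$$
with $F_\varnothing=1$ and $H_\varnothing=0$. The sample size enters only through the functional
$$\langle g\rangle=\int_0^1(1-\eta)^{(n-1)/2}\,[\xi^{n-1}]g\;d\eta,$$
where $[\xi^{m}]g$ is the coefficient of $\xi^m$ in the Taylor series of $g$ at $\xi=0$.

**Proposition 1 (Positive Representation).** *For every $n\ge1$, every finite $\mathcal T$ and every $k\in\mathcal T$,*
$$w_k(n,\mathcal T)=\int_0^\infty e^{-u\sigma^2_{\mathcal T}}\Big\langle \varphi(us_k)\,F_{\mathcal T\setminus\{k\}}+\psi(us_k)\,H_{\mathcal T\setminus\{k\}}\Big\rangle\frac{du}{u}. \tag{2}$$

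An omitted covariate $j$ enters (2) through the factor $e^{-us_j}$ of $e^{-u\sigma^2_{\mathcal T}}$. Collecting it replaces that factor by $f(us_j)$ and adds a term to $H$. Both changes are favorable, coefficient by coefficient.

**Lemma 2 (Observation Dominates Omission).** *Let $a>0$ and $\eta\in[0,1]$. The series $f(a)-e^{-a}$, $h(a)$, $\varphi(a)$ and $\psi(a)$ have nonnegative coefficients in $\xi$. The constant term of $f(a)-e^{-a}$ and all coefficients of $\varphi(a)$ are strictly positive.*

### 3.3 Properties of Data

#### 3.3.1 Economies of Scope in Training

For a set function $g$ and disjoint finite sets $\mathcal T$ and $\mathcal B\neq\varnothing$, the *difference of order $|\mathcal B|$* is
$$\Delta_{\mathcal B}\,g(\mathcal T)=\sum_{\mathcal C\subseteq\mathcal B}(-1)^{|\mathcal B\setminus\mathcal C|}g(\mathcal T\cup\mathcal C).$$
The function is increasing if its differences of order one are nonnegative, and supermodular if those of order two are. It is *totally monotone* if those of every order are. For $V$, differences are taken in the training set.

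Let $F^\circ_{\mathcal A}$ and $H^\circ_{\mathcal A}$ be defined like $F_{\mathcal A}$ and $H_{\mathcal A}$, with $f(a)-e^{-a}$ in place of $f(a)$. For $k\in\mathcal A$, define the *dividend*
$$m_k(n,\mathcal A)=\int_0^\infty e^{-u\sigma^2_{\mathcal A}}\Big\langle \varphi(us_k)\,F^\circ_{\mathcal A\setminus\{k\}}+\psi(us_k)\,H^\circ_{\mathcal A\setminus\{k\}}\Big\rangle\frac{du}{u}. \tag{3}$$

**Theorem 1 (Economies of Scope of Every Order).** *For every $n\ge1$ and every profile of signals, all dividends $m_k(n,\mathcal A)$ are strictly positive, and for all finite $\mathcal T$ and $\mathcal P$,*
$$V(n,\mathcal T,\mathcal P)=\sum_{\mathcal A\subseteq\mathcal T}\ \sum_{k\in\mathcal A\cap\mathcal P}s_k\,m_k(n,\mathcal A). \tag{4}$$
*Consequently, for every nonempty finite $\mathcal B$ disjoint from $\mathcal T$:*

1. $\Delta_{\mathcal B}V(n,\mathcal T,\mathcal P)\ge0$, *with strict inequality if and only if $\mathcal P$ meets $\mathcal T\cup\mathcal B$;*
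2. $\Delta_{\mathcal B}V(n,\mathcal T,\mathcal P)$ *rises strictly when a new element of $\mathcal T\cup\mathcal B$ is added to $\mathcal P$;*
3. $\Delta_{\mathcal B}\,v(n,\mathcal T)>0$.

For $|\mathcal B|\le2$, parts 1 and 3 establish CR's Proposition 3 for the exact value. For $|\mathcal B|=1$, part 2 does the same for the complementarity between training and prediction covariates (CR, Proposition 7).

Equation (4) says that prediction is a sum of Leontief technologies. The technology $(k,\mathcal A)$ yields $s_km_k(n,\mathcal A)$ if the firm trains on all of $\mathcal A$ and predicts with $k$, and yields nothing otherwise. No group of covariates, of any size, contributes negatively.

#### 3.3.2 What the Approximation Misses

The approximate weight $\tilde w_k$ depends on the other covariates only through their total signal, which makes its differences easy to sign. It ignores the fact that each new covariate brings a new parameter to estimate. This affects both magnitudes and signs.

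**Proposition 2 (Limits of the Approximation).**

1. *Fix $\mathcal T$, $k\in\mathcal T$ and distinct $i,j\notin\mathcal T$. As $n\to\infty$,*
$$n^2\Delta_{\{i,j\}}w_k(n,\mathcal T)\to\frac{2s_is_j}{s_k^2}+\frac{s_i+s_j}{s_k},\qquad n^2\Delta_{\{i,j\}}\tilde w_k(n,\mathcal T)\to\frac{2s_is_j}{s_k^2}.$$
2. *Let $\mathcal T=\{1,\dots,t\}$, $k\in\mathcal T$, and $s_1=\dots=s_{t+1}=(1-\epsilon)/(t+1)$. For small enough $\epsilon>0$, the gain $\Delta_{\{t+1\}}w_k(n,\mathcal T)$ is strictly increasing in $n\in\{1,\dots,t+1\}$, while $\Delta_{\{t+1\}}\tilde w_k(n,\mathcal T)$ is strictly decreasing in $n\ge1$.*

Part 1 lies within CR's regime $t/n\to0$. The ratio of the two limits is $1+\frac{s_k}{2}(1/s_i+1/s_j)$, so the approximation misses almost all of the synergy between weak covariates. Part 2 lies outside that regime. There, observations and training covariates are complements although the approximation makes them substitutes.

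## 4 Model Selection

Suppose the firm chooses $\mathcal T$ and $\mathcal P$ from a finite menu. Each covariate has its own price for training and its own price for prediction. The firm maximizes $V(n,\mathcal T,\mathcal P)$ less its expenditure.

**Corollary 1 (Covariates Are Gross Complements).** *For every $n$, there is a largest optimal pair $(\mathcal T,\mathcal P)$. Both of its components weakly expand when any prices fall.*

A rule that makes one attribute more costly to collect can therefore only reduce the collection of the others.

## 5 Applications

Let $M$ owners hold disjoint, nonempty, finite sets of covariates $\mathcal T_1,\dots,\mathcal T_M$ on the same $n$ individuals. A coalition $C$ of owners can produce $\bar v(C)=v\big(n,\bigcup_{i\in C}\mathcal T_i\big)$.

### 5.1 Data-driven Acquisitions

**Corollary 2 (Synergies).** *All differences of $\bar v$, of every order, are strictly positive. In particular, $\bar v(\{1,2\})>\bar v(\{1\})+\bar v(\{2\})$, and the synergy $\Delta_{\{1,2\}}\bar v(C)$ is strictly increasing in the set $C$ of other datasets that the acquirer holds.*

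The first inequality drives CR's result that the incumbent always buys the entrant (Proposition 12 there). It now holds for any sample size and any signals. The second statement adds that the gain from uniting two datasets grows with the acquirer's existing holdings.

### 5.2 Data Pools

Suppose the owners form a pool and divide its value according to the Shapley value.

**Corollary 3 (Bargaining in a Pool).** *For every $n$ and every profile of signals:*

1. *Every nonempty proper coalition receives strictly more than it could produce alone. Admitting a new owner strictly raises the payoff of each existing member.*
2. *If a set $C$ of owners with $2\le|C|<M$ merges into one player before bargaining, its total payoff strictly falls and each outsider's payoff strictly rises.*

Part 1 is the familiar stability of convex games (Shapley 1971). Part 2 is the mechanism of Segal (2003), and it needs more than supermodularity. Take three players, with dividend $1$ for each pair and $-1/2$ for the triple. This game is strictly supermodular, yet two players gain $1/12$ by merging. Theorem 1 shows that no such game arises from data in this model.

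## 6 Conclusion

Economies of scope in training covariates do not depend on a large-sample approximation. They hold exactly, whether covariates are few or outnumber the observations, and they are the second in an infinite sequence of complementarities. Two questions remain open: whether total monotonicity extends to non-Gaussian covariates, and whether it holds exactly for the unrestricted Bayesian predictor.

## A Proofs

### A.1 Proof of Lemma 1

Condition on $\boldsymbol X$ and $\boldsymbol x^0_{\mathcal P}$. Under either law, $\boldsymbol y$ and $y^0$ have mean zero, and
$$\mathbb E[\boldsymbol y\boldsymbol y']=\boldsymbol K,\qquad \mathbb E[y^0\boldsymbol y]=\sum_{k\in\mathcal P\cap\mathcal T}x^0_k\sqrt{s_k}\,\boldsymbol z_k=:\boldsymbol b .$$
The best affine predictor is therefore $\boldsymbol b'\boldsymbol K^{-1}\boldsymbol y$, which is (1). It lowers the conditional mean squared error by $\boldsymbol b'\boldsymbol K^{-1}\boldsymbol b$. The $x_k^0$ are independent of each other and of $\boldsymbol X$, with mean zero and variance $s_k$. Hence the expectation of this reduction is $\sum_{k\in\mathcal P}s_kw_k$. ∎

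### A.2 Proof of Proposition 1

We need two lemmas. Write $a_j=us_j$, and drop the subscript of $F$ and $H$ when the set is clear. Define
$$\langle g\rangle_0=[\xi^{n-1}]g\big|_{\eta=0},\qquad \mathcal D=2(1-\eta)\partial_\eta-\xi\partial_\xi .$$
At $\xi=0$ we have $Q(a)\ge1$. So the coefficients in $\xi$ of any power of $Q(a)$ are smooth in $\eta\in[0,1]$.

**Lemma 3 (Integration by Parts).** *Let $g$ be a power series in $\xi$ whose coefficients are smooth on $[0,1]$. If $n\geq2$, $g$ may also be $(1-\eta)^{-1}$ times such a series. For any finite set of covariates,*
$$\big\langle g\,(\zeta^2-\eta)H\big\rangle=\big\langle(2g-\mathcal Dg)F\big\rangle-2\langle gF\rangle_0 .$$

*Proof.* We have $\mathcal D\zeta=\xi$ and $\mathcal DQ=2(\zeta+a)\xi-2(1-\eta)a^2$. Hence
$$Q^{3/2}\,\mathcal Df=\xi(1-a)Q-(\zeta+a\xi)\big((\zeta+a)\xi-(1-\eta)a^2\big)=a^2(\zeta^2-\eta),$$
where the last step expands in powers of $a$ and uses $\xi+\zeta=1$. Thus $\mathcal Df=(\zeta^2-\eta)h$, and the product rule gives $\mathcal DF=(\zeta^2-\eta)H$.

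Next, $\xi\partial_\xi$ multiplies the coefficient of $\xi^{n-1}$ by $n-1$. Integrating by parts in $\eta$, with no boundary term at $\eta=1$,
$$\langle\mathcal D(gF)\rangle=-2\langle gF\rangle_0+(n+1)\langle gF\rangle-(n-1)\langle gF\rangle .$$
Expanding $\mathcal D(gF)=F\,\mathcal Dg+g(\zeta^2-\eta)H$ gives the claim. ∎

**Lemma 4 (Expected Trace of the Exponential).** *For all $n\ge1$, all $u>0$ and arbitrary positive numbers $(s_j)_{j\in\mathcal T}$,*
$$\Theta(u):=\mathbb E\operatorname{tr}e^{-u\boldsymbol G}=\langle\zeta^{-2}F_{\mathcal T}\rangle_0+\tfrac12\langle H_{\mathcal T}\rangle. \tag{5}$$

*Proof.* If $n=1$, then $\Theta(u)=\prod_j(1+2a_j)^{-1/2}$, which is the value of $F$ at $\xi=0$, $\eta=1$. At $\xi=0$ we have $\partial_\eta F=H/2$, so (5) is the fundamental theorem of calculus.

Now let $n\ge2$. Fix any $c>0$ and put $\boldsymbol K_c=\boldsymbol G+c\boldsymbol I$. We compute $\mathbb E\operatorname{tr}\boldsymbol K_c^{-1}$, the Laplace transform of $\Theta$.

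**Step 1 (A twofold integral).** Use $\operatorname{tr}\boldsymbol K_c^{-1}=\operatorname{tr}(\operatorname{adj}\boldsymbol K_c)/\det\boldsymbol K_c$ and
$$\frac1{\det\boldsymbol K_c}=(2\pi)^{-n}\int_{\mathbb R^{n\times2}}e^{-\frac12\operatorname{tr}(\boldsymbol K_c\boldsymbol N\boldsymbol N')}\,d\boldsymbol N .$$
Let $r_1,r_2$ be the eigenvalues of $\boldsymbol N'\boldsymbol N$, and put $r_3=\dots=r_n=0$. Set
$$r=\frac{r_1+r_2}{2},\qquad\delta=\frac{r_1-r_2}{2},\qquad\eta=\frac{\delta^2}{r^2},\qquad q_j=(1+s_jr_1)(1+s_jr_2).$$

For fixed $\boldsymbol N$, rotation invariance of the $\boldsymbol z_j$ lets us take $\boldsymbol N\boldsymbol N'=\operatorname{diag}(r_1,\dots,r_n)$. Multiplying the law of the $\boldsymbol z_j$ by the exponential gives $e^{-cr}\prod_jq_j^{-1/2}$ times a new probability law. Under it, the entries $z_{ji}$ are independent $\mathcal N(0,(1+s_jr_i)^{-1})$. Denoting its expectation by $\tilde{\mathbb E}$, we have
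$$\tilde{\mathbb E}\det(\lambda\boldsymbol I+\boldsymbol G)=[\omega_1\cdots\omega_n]\ e^{\lambda\sum_i\omega_i}\prod_j\Big(1+\sum_{i=1}^n\frac{s_j\omega_i}{1+s_jr_i}\Big). \tag{6}$$
Indeed, by Cauchy–Binet the determinant equals $\sum_{|I|=|J|}\lambda^{n-|I|}(\det\boldsymbol X_{I,J})^2$. The expected square of a determinant with independent centered entries is the permanent of their variances. Expanding the right side of (6) gives the same sum of permanents.

Let $\Phi_0,\Phi_1,\Phi_2,\Phi_{12}$ be the coefficients of $1,\omega_1,\omega_2,\omega_1\omega_2$ in
$$e^{c(\omega+\omega_1+\omega_2-r)}\prod_jq_j^{-1/2}\Big(1+s_j\omega+\frac{s_j\omega_1}{1+s_jr_1}+\frac{s_j\omega_2}{1+s_jr_2}\Big).$$
Differentiate (6) at $\lambda=c$, and group $\omega=\omega_3+\dots+\omega_n$. This yields
$$\mathbb E\Big[\operatorname{tr}(\operatorname{adj}\boldsymbol K_c)\,e^{-\frac12\operatorname{tr}(\boldsymbol K_c\boldsymbol N\boldsymbol N')}\Big]=(n-2)!\,[\omega^{n-2}]\big(\omega\Phi_{12}+\Phi_1+\Phi_2\big).$$

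Lebesgue measure on $\mathbb R^{n\times2}$ induces on the unordered eigenvalues a density proportional to $(r_1r_2)^{(n-3)/2}|r_1-r_2|$. This is the standard Wishart Jacobian (Muirhead 1982, Chapters 2–3). Define
$$\mathcal I(g)=\frac18\int_0^\infty\!\!\int_0^\infty(r_1r_2)^{(n-3)/2}\,|r_1-r_2|\;[\omega^{n-2}]g\;dr_1dr_2 .$$
If $g$ is symmetric in $r_1,r_2$, then
$$\mathcal I(g)=\frac12\int_0^1\!\!\int_0^\infty r^{n-1}(1-\eta)^{(n-3)/2}\,[\omega^{n-2}]g\;dr\,d\eta. \tag{7}$$
The proportionality constant is fixed by $(2\pi)^{-n}\int e^{-r}d\boldsymbol N=1$ and $\frac12\iint r^{n-1}(1-\eta)^{(n-3)/2}e^{-r}dr\,d\eta=(n-2)!$. Tonelli's theorem now gives
$$\mathbb E\operatorname{tr}\boldsymbol K_c^{-1}=\mathcal I(\omega\Phi_{12}+\Phi_1+\Phi_2). \tag{8}$$

**Step 2 (Removing $\Phi_{12}$).** As power series in $\omega$, we have $\Phi_i=\alpha_i\Phi_0$ for $i=1,2$ and $\Phi_{12}=(\alpha_1\alpha_2-\gamma)\Phi_0$, where
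$$\alpha_i=c+\sum_j\frac{s_j}{(1+s_j\omega)(1+s_jr_i)},\qquad\gamma=\sum_j\frac{s_j^2}{(1+s_j\omega)^2q_j}.$$
Also,
$$\Phi_2-\Phi_1=2\delta\Psi,\qquad\text{where}\quad\Psi=\Phi_0\sum_j\frac{s_j^2}{(1+s_j\omega)q_j}.$$

Let $L_i=2r_i\partial_{r_i}+\omega\partial_\omega$. Logarithmic differentiation gives
$$L_i\Phi_0=-(r_i-\omega)\Phi_i. \tag{9}$$
Moreover, $L_1\alpha_2=-\sum_js_j^2\omega(1+s_jr_1)/\big((1+s_j\omega)^2q_j\big)$ and $r_1(1+s_j\omega)-\omega(1+s_jr_1)=r_1-\omega$. Together with (9) and symmetry, these give
$$(r_1-\omega)\Phi_{12}=-L_1\Phi_2-r_1\Psi,\qquad(r_2-\omega)\Phi_{12}=-L_2\Phi_1-r_2\Psi. \tag{10}$$
Put $u=r-\omega$, and expand negative powers of $u$ in $\omega$. Summing the two identities in (10), and the two in (9), we obtain
$$2u\,\Phi_{12}=-L_1\Phi_2-L_2\Phi_1-2r\Psi, \tag{11}$$
$$u(\Phi_1+\Phi_2)=2\delta^2\Psi-(L_1+L_2)\Phi_0. \tag{12}$$

The operator $\omega\partial_\omega$ multiplies the coefficient of $\omega^{n-2}$ by $n-2$. Integration by parts in $r_1$, or in $r_2$, therefore gives
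$$\mathcal I(L_1g)=-\mathcal I\big((2+r/\delta)g\big),\qquad\mathcal I(L_2g)=-\mathcal I\big((2-r/\delta)g\big). \tag{13}$$
We apply (13) only to $g=\omega\Phi_i/(2u)$ and $g=r\Phi_0/u^2$. For these, $[\omega^{n-2}]g$ and its images under $r_i\partial_{r_i}$ are $O(r^{-(n-1)})$ as $r\to0$ and decay exponentially as $r\to\infty$. The factor $|r_1-r_2|$ cancels the singularity of $1/\delta$. So all integrals converge absolutely. With the other variable fixed and positive, there are no boundary terms, because $r_i^{(n-1)/2}$ vanishes at $0$ and $|r_1-r_2|$ is Lipschitz.

Let $\theta=\omega/(2u)$. Since $L_1u=u+\delta$ and $L_2u=u-\delta$, we have $L_1\theta=-\theta\delta/u$ and $L_2\theta=\theta\delta/u$. Multiply (11) by $\theta$ and use (13). The terms in $r/\delta$ add up to $2r\theta\Psi$ and cancel the last term of (11), leaving
$$\mathcal I(\omega\Phi_{12})=\mathcal I\big((2\theta+L_1\theta)\Phi_2+(2\theta+L_2\theta)\Phi_1\big)=\mathcal I\Big(\frac\omega u(\Phi_1+\Phi_2)-\frac{\omega\delta^2}{u^2}\Psi\Big).$$
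Next multiply (12) by $r/u^2$. Since $(L_1+L_2)(r/u^2)=-2r/u^2$, (13) gives
$$\mathcal I\Big(\frac ru(\Phi_1+\Phi_2)\Big)=\mathcal I\Big(\frac{2r\delta^2\Psi+2r\Phi_0}{u^2}\Big).$$
As $1+\omega/u=r/u$, equation (8) becomes
$$\mathbb E\operatorname{tr}\boldsymbol K_c^{-1}=\mathcal I\Big(\frac{2r\Phi_0+(2r-\omega)\delta^2\Psi}{u^2}\Big). \tag{14}$$

**Step 3 (Integrating over $u$ instead of $r$).** Put $\omega=r\xi$, so that $u=r\zeta$ and $[\omega^{n-2}]=r^{-(n-2)}[\xi^{n-2}]$. With $a_j=us_j$,
$$1+s_j\omega=\frac{\zeta+a_j\xi}{\zeta},\qquad q_j=\frac{Q(a_j)}{\zeta^2},\qquad\Phi_0=e^{-cu}F,\qquad r^2\Psi=e^{-cu}\zeta H .$$
By (7) and (14),
$$\mathbb E\operatorname{tr}\boldsymbol K_c^{-1}=\frac12\int_0^1(1-\eta)^{\frac{n-3}2}\int_0^\infty[\xi^{n-2}]\Big\{e^{-cu}\,\frac{2F+\eta\zeta(1+\zeta)H}{\zeta^2}\Big\}_{u=r\zeta}dr\,d\eta .$$

For real $|\xi|\le1/2$, the expression in braces and each of its $\xi$-derivatives at fixed $r$ are bounded by a polynomial in $r$ times $e^{-cr/2}$, uniformly in $\eta$. The same holds with $u$ as the variable, since $Q\ge\zeta^2\ge1/4$. We may therefore move $[\xi^{n-2}]$ outside the inner integral, substitute $r=u/\zeta$, and move it back. The result is
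$$\mathbb E\operatorname{tr}\boldsymbol K_c^{-1}=\int_0^\infty e^{-cu}\,\frac12\Big\langle\frac{2\xi}{(1-\eta)\zeta^3}F+\frac{\eta(1-\zeta^2)}{(1-\eta)\zeta^2}H\Big\rangle du .$$
The left side equals $\int_0^\infty e^{-cu}\Theta(u)\,du$ for every $c>0$. Both functions being transformed are continuous and of at most polynomial growth, so they coincide.

Finally, take $g=1/((1-\eta)\zeta^2)$. Then
$$2g-\mathcal Dg=\frac{2\xi}{(1-\eta)\zeta^3},\qquad1-g(\zeta^2-\eta)=\frac{\eta(1-\zeta^2)}{(1-\eta)\zeta^2}.$$
Hence $\Theta=\frac12\langle H\rangle+\frac12\big\langle(2g-\mathcal Dg)F-g(\zeta^2-\eta)H\big\rangle$. By Lemma 3, this equals $\frac12\langle H\rangle+\langle gF\rangle_0$, which is (5). ∎

**Proof of Proposition 1.** We have $\partial_{s_k}\operatorname{tr}e^{-u\boldsymbol G}=-u\,\boldsymbol z_k'e^{-u\boldsymbol G}\boldsymbol z_k$. This is at most $u|\boldsymbol z_k|^2$ in absolute value, so the derivative commutes with the expectation. Since $\boldsymbol K^{-1}=\int_0^\infty e^{-u\sigma^2_{\mathcal T}}e^{-u\boldsymbol G}du$, Tonelli's theorem gives
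$$w_k=\int_0^\infty e^{-u\sigma^2_{\mathcal T}}\big(-s_k\partial_{s_k}\Theta(u)\big)\frac{du}u. \tag{15}$$

Write $a=us_k$ and $b=\zeta+a$, and evaluate $Q,f,h,\varphi,\psi$ at $a$. Let $F_-$ and $H_-$ refer to $\mathcal T\setminus\{k\}$. Then $s_k\partial_{s_k}=a\partial_a$, $F_{\mathcal T}=fF_-$ and $H_{\mathcal T}=hF_-+fH_-$.

Take $g=ab\,Q^{-3/2}$. Direct differentiation gives
$$-a\partial_af=a(b\zeta^2-\eta a\zeta)Q^{-3/2}=g(\zeta^2-\eta)+2\psi,$$
$$-a\partial_ah=-2a^2Q^{-3/2}+3a^3(b-\eta a)Q^{-5/2},$$
$$\mathcal Dg=a\xi Q^{-3/2}-3ab\big(b\xi-(1-\eta)a^2\big)Q^{-5/2}.$$
From the last two lines and the identity $\xi b^2+\eta a^2\zeta=\xi Q+\eta a^2$,
$$-a\partial_ah+2g-\mathcal Dg=a(2\zeta-\xi)Q^{-3/2}+3a(\xi b^2+\eta a^2\zeta)Q^{-5/2}=2\varphi .$$

Now differentiate (5), note that $\psi=0$ at $\eta=0$, and apply Lemma 3 to $\mathcal T\setminus\{k\}$:
$$\begin{aligned}-a\partial_a\Theta&=\langle gF_-\rangle_0+\tfrac12\langle(-a\partial_ah)F_-\rangle+\tfrac12\langle g(\zeta^2-\eta)H_-\rangle+\langle\psi H_-\rangle\\&=\tfrac12\big\langle(-a\partial_ah+2g-\mathcal Dg)F_-\big\rangle+\langle\psi H_-\rangle\\&=\langle\varphi F_-+\psi H_-\rangle .\end{aligned}$$
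Substituting in (15) proves (2). ∎

### A.3 Proof of Lemma 2

Factor
$$Q=(1+a+a\sqrt\eta-\xi)(1+a-a\sqrt\eta-\xi).$$
Both constants are at least $1$, so every negative power of $Q$ has strictly positive coefficients. This settles $h$ and $\varphi$.

With $b=1+a-\xi$, we have $f=\frac{\zeta+a\xi}{b}\,(1-\eta a^2/b^2)^{-1/2}$. The two factors expand as
$$\frac{\zeta+a\xi}b=1-a+\frac{a^2}b=\frac1{1+a}+\sum_{l\ge1}\frac{a^2\xi^l}{(1+a)^{l+1}},$$
$$\Big(1-\frac{\eta a^2}{b^2}\Big)^{-1/2}=1+\sum_{l\ge1}\binom{2l}l\Big(\frac{\eta a^2}4\Big)^lb^{-2l}.$$
The second sum converges uniformly in a complex neighborhood of $\xi=0$, and each $b^{-2l}$ has positive coefficients. So $f$ has nonnegative coefficients, and its constant term is at least $1/(1+a)>e^{-a}$. This settles $f-e^{-a}$ and $\psi$. ∎

### A.4 Proof of Theorem 1

Write $f_j=f(a_j)$ and $h_j=h(a_j)$. Let $\tau$ be an indeterminate, and compute modulo $\tau^2$. Then
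$$F_{\mathcal A}+\tau H_{\mathcal A}=\prod_{j\in\mathcal A}(f_j+\tau h_j),\qquad F^\circ_{\mathcal A}+\tau H^\circ_{\mathcal A}=\prod_{j\in\mathcal A}(f_j-e^{-a_j}+\tau h_j).$$
Fix $k\in\mathcal T$. For each $j\in\mathcal T\setminus\{k\}$, split $f_j+\tau h_j=e^{-a_j}+(f_j-e^{-a_j}+\tau h_j)$, and expand the product. Since $\sigma^2_{\mathcal A}=\sigma^2_{\mathcal T}+S(\mathcal T\setminus\mathcal A)$ for $\mathcal A\subseteq\mathcal T$,
$$e^{-u\sigma^2_{\mathcal T}}\big(F_{\mathcal T\setminus\{k\}}+\tau H_{\mathcal T\setminus\{k\}}\big)=\sum_{\mathcal A:\ k\in\mathcal A\subseteq\mathcal T}e^{-u\sigma^2_{\mathcal A}}\big(F^\circ_{\mathcal A\setminus\{k\}}+\tau H^\circ_{\mathcal A\setminus\{k\}}\big).$$
Comparing the coefficients of $1$ and $\tau$ shows that the integrand of (2) is the sum over $\mathcal A$ of the integrands of (3).

By Lemma 2, each integrand of (3) is built from sums and products of series with nonnegative coefficients. It is strictly positive, because $[\xi^{n-1}]\varphi>0$ and $F^\circ_{\mathcal A\setminus\{k\}}$ has a positive constant term. Hence
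$$w_k(n,\mathcal T)=\sum_{\mathcal A:\ k\in\mathcal A\subseteq\mathcal T}m_k(n,\mathcal A),\qquad m_k(n,\mathcal A)>0 .$$
The dividends are finite because $w_k\le1$. Lemma 1 now gives (4).

The operator $\Delta_{\mathcal B}$ maps the function $\mathcal T\mapsto\mathbf 1\{\mathcal A\subseteq\mathcal T\}$ to $\mathbf 1\{\mathcal B\subseteq\mathcal A\subseteq\mathcal T\cup\mathcal B\}$. Therefore
$$\Delta_{\mathcal B}V(n,\mathcal T,\mathcal P)=\sum_{\mathcal B\subseteq\mathcal A\subseteq\mathcal T\cup\mathcal B}\ \sum_{k\in\mathcal A\cap\mathcal P}s_km_k(n,\mathcal A),$$
which proves parts 1 and 2. Taking $\mathcal P=\mathcal T$ in (4) gives
$$v(n,\mathcal T)=\sum_{\varnothing\ne\mathcal A\subseteq\mathcal T}d(\mathcal A),\qquad d(\mathcal A)=\sum_{k\in\mathcal A}s_km_k(n,\mathcal A)>0. \tag{16}$$
So $\Delta_{\mathcal B}v(n,\mathcal T)\ge d(\mathcal B)>0$, which is part 3. ∎

### A.5 Proof of Proposition 2

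Let $\boldsymbol W=(\boldsymbol z_i'\boldsymbol z_j)_{i,j\in\mathcal T}$, a standard $t\times t$ Wishart matrix with $n$ degrees of freedom. Let $\lambda_j=\sigma^2_{\mathcal T}/s_j$ and $\boldsymbol\Lambda=\operatorname{diag}(\lambda_j)$. From $\boldsymbol X'\boldsymbol K^{-1}\boldsymbol X=\boldsymbol I-\sigma^2_{\mathcal T}(\boldsymbol X'\boldsymbol X+\sigma^2_{\mathcal T}\boldsymbol I)^{-1}$ we get
$$1-w_k=\sigma^2_{\mathcal T}\,\mathbb E\big[(\boldsymbol X'\boldsymbol X+\sigma^2_{\mathcal T}\boldsymbol I)^{-1}\big]_{kk}=\lambda_k\,\mathbb E\big[(\boldsymbol W+\boldsymbol\Lambda)^{-1}\big]_{kk}. \tag{17}$$

*Part 1.* For large $n$, write $(\boldsymbol W+\boldsymbol\Lambda)^{-1}=\boldsymbol W^{-1}-\boldsymbol W^{-1}\boldsymbol\Lambda(\boldsymbol W+\boldsymbol\Lambda)^{-1}$. Each diagonal entry of $\boldsymbol W^{-1}$ is the reciprocal of a $\chi^2_{n-t+1}$ variable, with mean $1/(n-t-1)$.

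The matrix $n^2\boldsymbol W^{-1}\boldsymbol\Lambda(\boldsymbol W+\boldsymbol\Lambda)^{-1}$ converges in probability to $\boldsymbol\Lambda$. Its norm is at most $\|\boldsymbol\Lambda\|(n\operatorname{tr}\boldsymbol W^{-1})^2$, which is bounded in $L^2$ for large $n$. So its mean converges too, and
$$w_k=1-\frac{\lambda_k}n+\frac{\lambda_k^2-(t+1)\lambda_k}{n^2}+o(n^{-2}),\qquad\tilde w_k=1-\frac{\lambda_k}n+\frac{\lambda_k^2}{n^2}+o(n^{-2}).$$
The operator $\Delta_{\{i,j\}}$ sends $\sigma^2_{\mathcal T}$ to $0$, sends $\sigma^4_{\mathcal T}$ to $2s_is_j$, and sends $(|\mathcal T|+1)\sigma^2_{\mathcal T}$ to $-(s_i+s_j)$. The limits follow.

*Part 2.* By symmetry and bounded convergence, as $\epsilon\to0$ the weight $w_k(n,\mathcal T\cup\{t+1\})$ tends to the rank of the design divided by $t+1$. This limit is $\min\{n,t+1\}/(t+1)$. Its increment from $n$ to $n+1$ is $1/(t+1)$ for $n\le t$.

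By (17) and symmetry, $w_k(n,\mathcal T)\to1-\frac1t\mathbb E\operatorname{tr}\boldsymbol R$, where $\boldsymbol R=(\boldsymbol W+\boldsymbol I)^{-1}\preceq\boldsymbol I$. One more observation adds $\boldsymbol g\boldsymbol g'$ to $\boldsymbol W$, with $\boldsymbol g\sim\mathcal N(0,\boldsymbol I_t)$. By the Sherman–Morrison formula and Jensen's inequality, the increment of this limit is
$$\frac1t\,\mathbb E\frac{\boldsymbol g'\boldsymbol R^2\boldsymbol g}{1+\boldsymbol g'\boldsymbol R\boldsymbol g}\le\frac1t\,\mathbb E\frac{|\boldsymbol g|^2}{1+|\boldsymbol g|^2}<\frac1{t+1}.$$
These finitely many strict inequalities persist for small $\epsilon$, which proves the claim for $w_k$.

For the approximation, put $\kappa=\epsilon/s_1$. Then
$$\Delta_{\{t+1\}}\tilde w_k=\frac n{n+\kappa}-\frac n{n+1+\kappa}=\frac{n}{(n+\kappa)(n+1+\kappa)}.$$
This is strictly decreasing for $n>\sqrt{\kappa(1+\kappa)}$, and that threshold is below $1$ for small $\epsilon$. ∎

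### A.6 Proofs of the Corollaries

*Corollary 1.* The argument is that of Topkis (1978). By (4), $V$ is a positive combination of the indicators $\mathbf 1\{\mathcal A\subseteq\mathcal T,\ k\in\mathcal P\}$, each of which is supermodular in the pair $(\mathcal T,\mathcal P)$. So profit is supermodular.

Let $Y$ be an optimal pair for the profit function $\Pi$. Let $Y_1$ be optimal for the profit function $\Pi_1$ at weakly lower prices. With unions and intersections taken componentwise,
$$\Pi_1(Y\cup Y_1)-\Pi_1(Y_1)\ge\Pi(Y\cup Y_1)-\Pi(Y_1)\ge\Pi(Y)-\Pi(Y\cap Y_1)\ge0 .$$
Thus $Y\cup Y_1$ is optimal at the lower prices. With equal prices, this shows that a largest optimum exists. In general, it shows that the largest optimum expands. ∎

*Corollary 2.* For a nonempty set $D$ of owners, let $\pi(D)$ be the sum of $d(\mathcal A)$ over the sets $\mathcal A\subseteq\bigcup_{i\in D}\mathcal T_i$ that meet every $\mathcal T_i$ with $i\in D$. By (16), $\pi(D)>0$ and $\bar v(C)=\sum_{\varnothing\neq D\subseteq C}\pi(D)$. Hence $\Delta_B\bar v(C)\ge\pi(B)>0$ for every nonempty $B$ disjoint from $C$. The two particular claims are the cases $|B|=2$ and $|B|=3$. ∎

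*Corollary 3.* The Shapley value splits each dividend equally among its members, so owner $i$ receives $\sum_{D\ni i}\pi(D)/|D|$ (Harsanyi 1963).

For part 1, a nonempty proper coalition receives all the dividends of its own subsets, plus a positive share of the dividend of the whole pool. A new owner leaves the existing dividends unchanged and creates a positive dividend with each existing member.

For part 2, take a set $D$ with $p\geq1$ members in $C$ and $q$ members outside. After the merger, each outsider in $D$ receives the share $1/(1+q)$ of $\pi(D)$ instead of $1/(p+q)$. Sets disjoint from $C$ are unaffected. No outsider's share falls, and outsider $i$'s share of $\pi(C\cup\{i\})$ strictly rises. The total is unchanged, so the merged owners strictly lose. ∎

## B Extensions

### B.1 Correlation Within Datasets

Corollaries 2 and 3 remain true if each owner's covariates are jointly Gaussian with an arbitrary positive definite covariance matrix, provided they are independent of all other covariates. To see this, rotate each owner's covariates to their principal components. The prior on the parameters and the prediction (1) are invariant under this rotation, and the rotated covariates satisfy Section 2.1.

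### B.2 The Unrestricted Bayesian Predictor

A firm that does not use the working likelihood can also learn the variance of the omitted part of the target. Let $V^{\mathrm B}$ be the value of the true posterior mean of $y^0$.

**Proposition 3 (Cost of the Working Likelihood).** *For every $n$, $\mathcal T$ and $\mathcal P$,*
$$0\le V^{\mathrm B}-V\le\frac{2\sum_{j\notin\mathcal T}s_j^2}{\sigma^4_{\mathcal T}}\sum_{k\in\mathcal P\cap\mathcal T}s_k(1-w_k)\le\frac{2\max_{j\notin\mathcal T}s_j}{\sigma^2_{\mathcal T}} .$$

*Proof.* The first inequality holds because the posterior mean is optimal. The last follows from $\sum_{j\notin\mathcal T}s_j^2\le\sigma^2_{\mathcal T}\max_{j\notin\mathcal T}s_j$.

For the middle one, write $\sigma^2=\sigma^2_{\mathcal T}$ and reveal $\rho=\sum_{j\notin\mathcal T}s_j\beta_j^2$ to the firm. This can only raise the value. The variable $\rho$ is independent of $(\boldsymbol X,\boldsymbol\beta_{\mathcal T})$, with mean $\sigma^2$ and variance $2\sum_{j\notin\mathcal T}s_j^2$. Given $\rho$, the training residuals are exactly independent $\mathcal N(0,\rho)$. Untrained parameters still have posterior mean zero, since flipping the signs of $\beta_j$ and $\boldsymbol z_j$ leaves the data unchanged. With $\boldsymbol B=\boldsymbol X'\boldsymbol X$, the informed firm therefore obtains
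$$\sum_{k\in\mathcal P\cap\mathcal T}s_k\,\mathbb E\big[\boldsymbol B(\boldsymbol B+\rho\boldsymbol I)^{-1}\big]_{kk}.$$
For every $\mu\ge0$,
$$\frac\mu{\mu+\rho}-\frac\mu{\mu+\sigma^2}+\frac{\mu(\rho-\sigma^2)}{(\mu+\sigma^2)^2}=\frac{\mu(\rho-\sigma^2)^2}{(\mu+\rho)(\mu+\sigma^2)^2}\le\frac{(\rho-\sigma^2)^2}{\sigma^4}\cdot\frac{\sigma^2}{\mu+\sigma^2}.$$
Apply this to the eigenvalues of $\boldsymbol B$, take the $(k,k)$ entry, and take expectations. The term linear in $\rho-\sigma^2$ vanishes. By (17), the right side becomes $\operatorname{Var}[\rho]\,(1-w_k)/\sigma^4$. Multiplying by $s_k$ and summing gives the bound. ∎

Combining this with Theorem 1, any difference of order $m$ of $V^{\mathrm B}$ is at least $-2^{m-1}$ times the largest of these bounds over the training sets involved. The same is true of differences across owners. Thus, when every omitted covariate is a small part of the omitted variance, the unrestricted Bayesian value is approximately totally monotone at each fixed order, uniformly in the sample size.
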